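\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{original}{Theorem A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the MaxIn-Elo Regret Bound:\\
A Pair-Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxIn-Elo is a dueling bandits algorithm that schedules matches to find the player with the top Elo rating. Yan et al.\ (2022) bound its regret by $\tilde O(\sqrt T)$, drawing on random matrix theory, self-normalized martingales, convergence rates for stochastic gradient descent and the elliptical potential lemma. In this paper, we prove their theorem with none of these tools. We estimate the ratings once, after the initial batch, and then count deterministically how often each pair of players can meet. This gives a smaller bound, with higher probability, under fewer hypotheses. We also observe that no instance satisfies the gap hypothesis of the original statement. Our proof does not rest on this fact, since it needs only a rating gap of at least $7$. One further lemma extends the bound to every instance with a unique best player, with a batch size of order $\log T$.
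\end{abstract}

\section{Introduction}

In this paper, we revisit the regret guarantee for online match scheduling under the Elo rating system \citep{elo}. When matches are expensive, a scheduler should spend few of them on weak players. The MaxIn-Elo algorithm of \citet{yan} starts from a maximum likelihood estimate (MLE) on one batch of random matches and updates it by projected stochastic gradient descent (SGD). At each round it matches the two promising players whose rating difference is least certain. The main theorem of that paper bounds the regret of $T$ rounds by $\tilde O(\sqrt T)$.

The original proof follows the estimation error through the whole run. It compares the averaged SGD iterate with the MLE on all past matches, compares that MLE with the true ratings, and adds up the confidence widths. Each step imports a result on generalized linear bandits. The first also requires an eigenvalue assumption on the pairs that the algorithm selects.

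In this work, we show that the error does not have to decrease at all. It only has to stay below a third of the gap between the two best players. The best player then always leads, and each pair can meet only a limited number of times. Under the hypotheses of the theorem, the projection step alone keeps the error this small. All the probability in the proof therefore concerns the first batch, where the matches are independent.

We make three contributions. Firstly, we give a self-contained proof of the theorem of \citet{yan} from two short lemmas, with explicit universal constants. Secondly, the same proof sharpens the bound and removes the assumptions on the learning rate and on the selected pairs. Thirdly, we show that the original gap hypothesis cannot hold, and we supply a version of the theorem that applies to every positive gap. The first two contributions are independent of the third.

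\section{Related Work}

The closest work is \citet{yan}, and we know of no other proof of their theorem. Their selection rule is the Maximum-Informative-Pair rule \citep{saha}. Their batched update and its convergence rate come from \citet{ding}. Their confidence bound for the MLE and their bound on the sum of widths come from \citet{li}, who rely on \citet{abbasi}. Later studies of Elo treat other questions, such as estimation error \citep{olesker} and prediction under a misspecified model \citep{tang}.

The techniques that we combine are known. \citet{saha} and \citet{yan} both use the fact that, when the best player is a candidate, the selected pair is at least as uncertain as any candidate paired with the best player. Bounding the number of plays by looking at the last one is standard for upper confidence bound (UCB) algorithms \citep{auer}, and \citet{zoghi} do so pair by pair for dueling bandits. Our Lemma~\ref{lem:init} is a simple case of MLE consistency, as in Lemma~1 of \citet{ding}. We prove it by the classical localization argument \citep{fahrmeir} and the Gaussian averaging used by \citet{hsu}. The extension to small gaps uses the perturbed-state method of stochastic approximation \citep{kushner}.

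\section{Methodology}

\subsection{Background}

There are $n\ge2$ players with true ratings $r^*\in\mathbb R^n$ and a unique best player $x^*$. At round $t$ the scheduler selects $(x_t,y_t)\in[n]\times[n]$. Given this pair and the past, the outcome $o_t$ is Bernoulli with mean $\sigma(r^*_{x_t}-r^*_{y_t})$, where $\sigma(s)=1/(1+e^{-s})$. Writing $\Delta_x=r^*_{x^*}-r^*_x$, the cumulative regret is
\[
R(T)=\sum_{t=1}^T\tfrac12(\Delta_{x_t}+\Delta_{y_t}).
\]

\subsection{MaxIn-Elo Algorithm}

Our notation mostly follows \citet{yan}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\Delta=\min_{x\ne x^*}\Delta_x$ and $\Delta_{\max}=\max_x\Delta_x$: the smallest and largest gaps.
\item $\tau$: the batch size, and $J=\lfloor T/\tau\rfloor$: the number of complete batches.
\item $z_t=e_{x_t}-e_{y_t}$, where $e_x$ is a standard basis vector.
\item $V_t=\sum_{s<t}z_sz_s^\top$: the history matrix. We write $\|u\|_A^2=u^\top Au$.
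\item $l_j$: the negative log-likelihood of batch $j$, so that
$\nabla l_j(r)=\sum_{t=(j-1)\tau+1}^{j\tau}(\sigma(z_t^\top r)-o_t)z_t$.
\item $c_\eta=\inf\{\sigma'(r_x-r_y):\|r-r^*\|\le\eta,\ x,y\in[n]\}$, which lies in $(0,\frac14]$.
\item $g_1(t)=\frac1{2c_1}\sqrt{\frac n2\log(1+\frac{2t}n)+2\log T}$ and $g_2(j)=\frac\tau\alpha\sqrt{1+\log j}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{MaxIn-Elo \citep{yan}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, batch size $\tau$, learning rate parameter $\alpha>0$, UCB parameters $\gamma_t$.
\STATE Play $\tau$ independent pairs, each uniform on $[n]\times[n]$.
\STATE Solve $\nabla l_1(\hat r_\tau)=0$. Put $\tilde r_0=\hat r_\tau$ and $\mathcal C=\{r:\|r-\hat r_\tau\|\le2\}$.
\FOR{$t=\tau+1,\dots,T$, with $j=\lfloor(t-1)/\tau\rfloor$,}
\STATE If $t=j\tau+1$, put $\tilde r_j=\Pi_{\mathcal C}\big(\tilde r_{j-1}-\frac1{\alpha j}\nabla l_j(\tilde r_{j-1})\big)$ and $\bar r=\frac1j\sum_{q=1}^j\tilde r_q$.
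\STATE Put $\mathcal S_t=\{x:\bar r_x-\bar r_y+\gamma_t\|e_x-e_y\|_{V_t^{-1}}>0\text{ for all }y\ne x\}$.
\STATE Play a pair $(x_t,y_t)\in\mathcal S_t\times\mathcal S_t$ that maximizes $\|e_x-e_y\|_{V_t^{-1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Conventions}
Two points of the original description need to be made precise. First, only rating differences are identifiable, and every $V_t$ annihilates the all-ones vector. We therefore normalize ratings to lie in $H=\{r:\sum_xr_x=0\}$ and take all inverses and eigenvalues on $H$. For a uniform pair, the matrix $B=\E[z_1z_1^\top]$ then has $\lambda_{\min}(B)=2/n$. Second, $\Pi_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$, as the original text and proof require. The formula displayed there has $\min$ in place of $\max$.

\subsection{The Original Guarantee}

With $\lambda_{\min}(B)=2/n$, the batch size prescribed by \citet{yan} is
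\begin{equation}\label{eq:tau}
\begin{aligned}
\tau_1&=\frac{n^2}2\big(C_1\sqrt n+C_2\sqrt{2\log T}\big)^2+\frac{8n(n+2\log T)}{c_1^2},\\
\tau_2&=\frac2{\lambda_f^2}\big(C_1\sqrt n+C_2\sqrt{2\log T}\big)^2+\frac{4\alpha}{c_3\lambda_f},
\qquad \tau=\lceil\max\{\tau_1,\tau_2\}\rceil,
\end{aligned}
\end{equation}
where they assume that $\lambda_{\min}(\E[z_tz_t^\top])\ge\lambda_f>0$ for all $t>\tau$.

\begin{original}[Theorem 1 of \citealp{yan}]
Let $C=\sqrt{2nT\log\frac{T+\tau}n}$. Suppose that $\Delta>g_1(T)C$, $\gamma_t=2g_1(t)$ and
$\alpha\ge\max\big\{c_3,\frac{\sqrt2\tau\sqrt{1+\log j}}{(\Delta-g_1(T)C)\sqrt j}\big\}$.
There are $C_1,C_2>0$ such that, with $\tau$ as in Eq.~\eqref{eq:tau}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:original}
R(T)\le\tau\Delta_{\max}+(2+\tau)g_1(T)\sqrt{2nT\log\frac{2\tau+T}n}+4g_2(J)\sqrt{\tau T}
\end{equation}
with probability at least $1-10/T$.
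\end{original}

The original statement does not quantify the batch index $j$. We allow every $\alpha>0$, so all readings are covered. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem A. The original proof cites the four results in the middle column.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & \citet{yan} & This paper\\
\midrule
History matrix & random matrix eigenvalue bound & binomial tail\\
MLE error & self-normalized bound, all rounds & Hoeffding's lemma, one batch\\
SGD error & rate under strong convexity & $\bar r\in\mathcal C$\\
Sum over rounds & elliptical potential lemma & counting\\
\bottomrule
\end{tabular}
\end{table}

\section{Regret analysis}

If $T\le\tau$, then $R(T)\le\tau\Delta_{\max}$ and there is nothing to prove. We work under the following parameter choice, which includes the batch size of Eq.~\eqref{eq:tau} with, for example, $C_1=C_2=3$.

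\begin{assumption}\label{ass}
$\gamma_t=2g_1(t)$ and $T>\tau\ge\tau_1$, where $C_1>0$ and $C_2\ge3$.
\end{assumption}

Since $c_1\le\frac14$, the two terms of $\tau_1$ give
\begin{equation}\label{eq:sizes}
\tau\ge C_2^2n^2\log T,\qquad T>\tau\ge128n^2,\qquad
\epsilon:=\frac1{c_1}\sqrt{\frac{n(n+2\log T)}{2\tau}}\le\frac14 .
\end{equation}
Assumption~\ref{ass} is in force in all the statements below. Their proofs are in the Appendix.

\begin{lemma}\label{lem:init}
With probability at least $1-2/T$, every two distinct players meet in the first batch, the MLE $\hat r_\tau\in H$ exists and is unique, and $\|\hat r_\tau-r^*\|\le\epsilon$.
\end{lemma}

Lemma~\ref{lem:init} is the only probabilistic step needed for Theorem A. The next lemma holds for every sequence of outcomes and every way of breaking ties.

\begin{lemma}\label{lem:count}
Suppose that every two distinct players meet in the first batch, and that $\|\bar r-r^*\|\le\Delta/3$ at every later round. Then
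\begin{equation}\label{eq:new}
R(T)\le\tau\Delta_{\max}+\min\Big\{2n\,g_1(T)\sqrt{2T},\ \frac{8n^2g_1(T)^2}{\Delta}\Big\},
\end{equation}
and in particular Eq.~\eqref{eq:original} holds.
\end{lemma}

The projection keeps $\bar r$ within distance $2$ of $\hat r_\tau$, which joins the two lemmas and gives the main result.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ be arbitrary. If $\Delta>g_1(T)C$, or merely $\Delta\ge7$, then Eqs.~\eqref{eq:new} and~\eqref{eq:original} hold with probability at least $1-2/T$. In particular, Theorem A holds with $C_1=C_2=3$.
\end{theorem}

Compared to Eq.~\eqref{eq:original}, the bound in Eq.~\eqref{eq:new} has no $g_2$ term, and its $\sqrt T$ term does not carry the factor $\tau$.

\paragraph{Small gaps}
The weaker hypothesis $\Delta\ge7$ matters, for the following reason.

\begin{proposition}\label{prop}
Every instance has $g_1(T)C\ge2e^{\Delta}>\Delta$. This remains true for all $C_1,C_2>0$.
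\end{proposition}

Thus Theorem A, read literally, covers no instance with $T>\tau$, whereas Theorem~\ref{thm:main} covers all instances with a large gap. For a small gap the radius of $\mathcal C$ is too coarse, and we use the following stability estimate in its place.

\begin{lemma}\label{lem:stable}
Suppose that $\tau/\alpha\le K$ and $K\epsilon\le1$. Given any first batch that satisfies the conclusion of Lemma~\ref{lem:init}, with probability at least $1-1/T$ we have $\|\bar r-r^*\|\le e^{2K}\epsilon$ at every later round.
\end{lemma}

\begin{theorem}\label{thm:small}
Let $\Delta>0$ and $K>0$ be arbitrary. If $\tau/\alpha\le K$ and $C_2\ge3e^{2K}/(c_1\min\{1,\Delta\})$, then Eqs.~\eqref{eq:new} and~\eqref{eq:original} hold with probability at least $1-3/T$.
\end{theorem}

A bounded ratio $\tau/\alpha$ is the regime in which \citet{yan} evaluate their bound, since they take $g_2(J)=O(\sqrt{\log T})$. For a fixed instance and fixed $K$, we may choose $\tau=\lceil\tau_1\rceil=O(\log T)$ and $\alpha=\tau/K$. The first entry of the minimum in Eq.~\eqref{eq:new} then gives the announced rate $\tilde O(\sqrt T)$, and the second gives $R(T)=O(\log T)$.

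\section{Discussions}

We have derived the regret bound of MaxIn-Elo from one estimate on the initial batch and a count of matches. With a stability estimate, the same count covers every instance with a unique best player.

Two limitations remain. Firstly, the batch size in Theorem~\ref{thm:small} depends on $\Delta$ and grows exponentially in $K$. Like Theorem A, our results do not give a $\sqrt T$ rate that is uniform as $\Delta\to0$. Secondly, we show only that the gradient steps preserve enough of the initial accuracy. This does not explain the performance reported by \citet{yan} with much smaller batches, which lie outside Theorem A as well.

\appendix
\section{Theories and Proofs}

Sections~\ref{app:lemmas} and~\ref{app:main} contain the whole proof of Theorem A. They use two textbook inequalities \citep{mu}. Chernoff's bound states that a binomial variable $N$ with mean $\mu$ has $\PP(N\le\mu/2)\le e^{-\mu/8}$. Hoeffding's lemma states that a Bernoulli variable $o$ with mean $p$ has $\E e^{s(o-p)}\le e^{s^2/8}$ for all real $s$.

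\subsection{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
The number of meetings of two distinct players in the first batch is binomial with mean $2\tau/n^2\ge16\log T$. It is therefore at most $\tau/n^2$ with probability at most $T^{-2}$. There are fewer than $T$ pairs, so with probability at least $1-1/T$ every pair meets more than $\tau/n^2$ times. Condition on a sequence of pairs with this property, and write $V=V_{\tau+1}$. For $u\in H$,
\begin{equation}\label{eq:design}
\|u\|_V^2\ge\frac\tau{n^2}\sum_{x<y}(u_x-u_y)^2=\frac\tau n\|u\|^2 .
\end{equation}

Let $W=V^{-1/2}\nabla l_1(r^*)\in H$. The outcomes are conditionally independent, so for $v\in H$ Hoeffding's lemma gives
\[
\E e^{v^\top W}\le\exp\Big(\frac18\sum_{t\le\tau}(v^\top V^{-1/2}z_t)^2\Big)=e^{\|v\|^2/8}.
\]
Averaging over $v=\sqrt2\,G$, where $G$ is an independent standard Gaussian vector in $H$, we obtain
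\[
\E e^{\|W\|^2}=\E e^{\sqrt2\,G^\top W}\le\E e^{\|G\|^2/4}=2^{(n-1)/2}\le e^{n/2}.
\]
By Markov's inequality, with probability at least $1-1/T$,
\begin{equation}\label{eq:score}
\|W\|^2<\frac n2+\log T=c_1^2\,\frac\tau n\,\epsilon^2 .
\end{equation}

Now take any $u\in H$ with $\|u\|=\epsilon$. Then
\[
u^\top\nabla l_1(r^*+u)
\stackrel{(a)}{\ge}c_1\|u\|_V^2+u^\top\nabla l_1(r^*)
\stackrel{(b)}{\ge}\|u\|_V\big(c_1\|u\|_V-\|W\|\big)
\stackrel{(c)}{>}0 .
\]
Inequality (a) is the mean value theorem for $\sigma$, using $\epsilon\le1$ and the definition of $c_1$. Inequality (b) is Cauchy--Schwarz, and (c) follows from Eqs.~\eqref{eq:design} and~\eqref{eq:score}. Hence the minimum of $l_1$ over the ball of radius $\epsilon$ about $r^*$ in $H$ is attained at an interior point. The gradient lies in $H$, so it vanishes there. By Eq.~\eqref{eq:design}, $l_1$ is strictly convex on $H$, and this point is the unique MLE.
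\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $t>\tau$. Each rating difference is estimated with error at most $\sqrt2\,\|\bar r-r^*\|\le\Delta/2$, so
\begin{equation}\label{eq:lead}
\bar r_{x^*}-\bar r_x\ge\Delta_x/2>0\qquad\text{for all }x\ne x^*.
\end{equation}
In particular $x^*\in\mathcal S_t$. Let $d_t=\max\{\Delta_{x_t},\Delta_{y_t}\}$, which bounds the regret of round $t$, and let $w_t=\|z_t\|_{V_t^{-1}}$. If $d_t>0$ and $x\in\{x_t,y_t\}$ has $\Delta_x=d_t$, then
\begin{equation}\label{eq:width}
\frac{d_t}2\stackrel{(a)}{\le}\bar r_{x^*}-\bar r_x
\stackrel{(b)}{<}\gamma_t\|e_x-e_{x^*}\|_{V_t^{-1}}
\stackrel{(c)}{\le}2g_1(T)\,w_t .
\end{equation}
Here (a) is Eq.~\eqref{eq:lead}, (b) holds because $x\in\mathcal S_t$, and (c) holds because the pair $(x,x^*)$ was available to the selection rule. So $w_t>0$, and only matches between distinct players incur regret.

Suppose that two distinct players meet $m\ge1$ times after the first batch, and let $t$ be the last such round. They also met in the first batch, so they have met at least $m$ times before round $t$. With $u=V_t^{-1}z_t$,
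\[
w_t^2=u^\top V_tu\ge m(z_t^\top u)^2=mw_t^4 .
\]
Thus $mw_t^2\le1$, and Eq.~\eqref{eq:width} gives $md_t^2\le16g_1(T)^2$. The value of $d_t$ is the same at all $m$ meetings. Summing over the $\binom n2$ pairs,
\[
\sum_{t=\tau+1}^Td_t^2\le8n^2g_1(T)^2 .
\]
We have $\sum d_t\le(T\sum d_t^2)^{1/2}$ by Cauchy--Schwarz, and $\sum d_t\le\sum d_t^2/\Delta$ because each nonzero $d_t$ is at least $\Delta$. The first batch costs at most $\tau\Delta_{\max}$, which proves Eq.~\eqref{eq:new}. Finally, Eq.~\eqref{eq:original} follows because $2n\le\tau$, $\log\frac{2\tau+T}n\ge1$ and $g_2(J)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $T>128n^2$, we have $g_1(T)\ge1/(2c_1)\ge2$ and $C\ge4$. Either hypothesis therefore gives $\Delta\ge7$. Work on the event of Lemma~\ref{lem:init}. The vector $\bar r$ is an average of points of the ball $\mathcal C$, so at every round $t>\tau$,
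\[
\|\bar r-r^*\|\le2+\epsilon\le\tfrac94\le\Delta/3 .
\]
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Proofs for Small Gaps}

\begin{proof}[Proof of Proposition~\ref{prop}]
The bounds $g_1(T)\ge1/(2c_1)$ and $C\ge4$ use only $T>128n^2$, which follows from $T>\tau_1$ for all $C_1,C_2$. Also $c_1\le\sigma'(\Delta)\le e^{-\Delta}$. Hence $g_1(T)C\ge2/c_1\ge2e^\Delta$.
\end{proof}

The next proof uses Azuma's inequality \citep{mu}: martingale differences with $|D_i|\le b_i$ satisfy $\PP(|\sum_iD_i|\ge a)\le2\exp(-a^2/(2\sum_ib_i^2))$ for $a>0$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The run is well defined, since a maximizer of $\bar r$ always belongs to $\mathcal S_t$. For $1\le j\le J$, define the remaining noise
\[
M_j=-\sum_{q=j+1}^J\frac{\nabla l_q(r^*)}{\alpha q}.
\]
Each coordinate of $M_j$ is a sum of martingale differences, and the $\tau$ differences from batch $q$ are bounded by $1/(\alpha q)$. The squares of these bounds sum to at most $\tau/(\alpha^2j)\le K^2/(\tau j)$. The coordinate thus exceeds $K\epsilon/(2\sqrt{nj})$ in absolute value with probability at most $2e^{-\tau\epsilon^2/(8n)}\le2T^{-2}$, where we used $\tau\epsilon^2\ge16n\log T$. Since $2nJ\le T$, with probability at least $1-1/T$,
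\[
\|M_j\|\le\frac{K\epsilon}{2\sqrt j}\qquad\text{for all }1\le j\le J.
\]
Work on this event. Then $r^*-M_j\in\mathcal C$, because $\epsilon+K\epsilon/2\le2$.

Put $v_j=\tilde r_j-r^*+M_j$. As $\nabla l_1(\hat r_\tau)=0$, we have $\tilde r_1=\hat r_\tau$ and $\|v_1\|\le(1+K/2)\epsilon$. The Hessian of $l_j$ has eigenvalues in $[0,\tau/2]$, since $0<\sigma'\le\frac14$ and $\|z_t\|^2\le2$. Integrating it along a segment gives
\[
\frac{\nabla l_j(\tilde r_{j-1})-\nabla l_j(r^*)}{\alpha j}=A_j(\tilde r_{j-1}-r^*),
\]
where $A_j$ is symmetric with eigenvalues in $[0,K/(2j)]$. Projection onto $\mathcal C$ does not increase the distance to $r^*-M_j$. Hence, for $j\ge2$,
\[
\|v_j\|\le\|(I-A_j)v_{j-1}+A_jM_{j-1}\|
\le\max\Big\{1,\frac Kj\Big\}\|v_{j-1}\|+\frac{K^2\epsilon}{4j\sqrt{j-1}} .
\]
With $k=\lfloor K\rfloor$, we have
\[
\prod_{j\ge1}\max\Big\{1,\frac Kj\Big\}=\frac{K^k}{k!}\le e^K,
\qquad
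\sum_{j\ge2}\frac1{j\sqrt{j-1}}\le\sum_{j\ge2}\Big(\frac2{\sqrt{j-1}}-\frac2{\sqrt j}\Big)=2 .
\]
Unrolling the recursion yields
\[
\|\tilde r_j-r^*\|\le\|v_j\|+\|M_j\|\le e^K\big(1+K+\tfrac12K^2\big)\epsilon\le e^{2K}\epsilon .
\]
The same bound holds for the average $\bar r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By Eq.~\eqref{eq:sizes} and $n+2\log T\le2n\log T$, we have $\epsilon\le1/(c_1C_2)$. Therefore $e^{2K}\epsilon\le\min\{1,\Delta\}/3$, which also gives $K\epsilon\le1$. By Lemmas~\ref{lem:init} and~\ref{lem:stable}, the hypotheses of Lemma~\ref{lem:count} hold with probability at least $1-3/T$.
\end{proof}

\end{document}
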